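\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{parskip,enumitem,mathtools,amsthm,amssymb,cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\rH}{\mathring{\mathbb H}}
\newcommand{\dist}{\mathsf d}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\calT}{\mathcal T}
\newcommand{\calP}{\mathcal P}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
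\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Rigidity of Wasserstein geodesics of phase-lifted signals\\ in the Heisenberg group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The phase lift turns the short-time Fourier transform of a signal into a probability measure on the reduced Heisenberg group. We study when displacement interpolation, for the squared Carnot-Carath\'eodory distance, produces such lifts. If the endpoints have Gaussian decay and no cutoff is used, we obtain a complete classification: a Wasserstein geodesic either shifts the window and leaves the signal fixed, or is a lift at only finitely many times, even if the window may change with time. For the Gaussian window matched to the metric, with a hard cutoff or none, the decay assumption can be dropped and the bound is universal: every nonconstant geodesic is a lift at no more than $28$ intermediate times. For spectrograms with this window, where the phase is discarded, the bound is $8$ unless the geodesic is a time-frequency shift.
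\end{abstract}

\section{Introduction}

Let $f,\psi\in L^2(\R;\C)$ be a signal and a window, and write their short-time Fourier transform (STFT) in polar form,
\[
G_\psi f(t,\omega)=\int_\R f(\tau)\overline{\psi(\tau-t)}\,e^{-i\omega(\tau-t)}\dd\tau=A(t,\omega)e^{i\Theta(t,\omega)} .
\]
Cristinelli, Pai, Brune and Iglesias \cite{CPBI} proposed to record both factors in one probability measure $\mu_f^\psi$ on the reduced Heisenberg group $\rH$, by placing the normalized amplitude on the graph of the phase. Two signals can then be interpolated along a geodesic $(\mu_s)$ of the Wasserstein space over the Carnot-Carath\'eodory distance. The phase travels with the mass, so one may hope that it does not have to be reconstructed afterwards. This leads to the question studied here: \emph{is $\mu_s$ again the lift of a signal?} The experiments in \cite[Section 5]{CPBI} show interpolants that spread along the phase fibres. On the other hand, \cite[Corollary 4.7]{CPBI} gives one family of geodesics made entirely of lifts, in which the signal is fixed and the window moves along a straight line of the time-frequency plane.

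The same question arises when the phase is discarded. Interpolation of spectra \cite{CRT,HS} and of spectrograms \cite{VRCF} by optimal transport ends with an inversion step, for instance the Griffin-Lim algorithm \cite{GL}, which can be exact only if the interpolant belongs to some signal. For a Gaussian window, spectrograms are the Husimi functions of pure states, whose transport distance is studied in \cite{ZS,CH}. That the admissible measures form a thin set does not decide the matter. Gaussian measures also form a thin set, and they are closed under displacement interpolation \cite{McCann}.

On the geometric side, the theory of optimal maps and interpolants in the Heisenberg group \cite{AR,FJ} assumes absolute continuity, while a lift is carried by a surface. The closest rigidity results concern geodesics that are minimizing on the whole real line. These are translations in Euclidean space \cite{Kloeckner}, and horizontal right translations in the Heisenberg group with the Kor\'anyi distance \cite[Proposition 3.3]{BTV}. Our first theorem reaches the latter conclusion for an arbitrarily short geodesic. Minimality at large times is replaced by an operator identity, which continues analytically in time and prevents the trajectories from ever focusing. The passage from the absence of focal points to flatness is in the spirit of Hopf's theorem \cite{Hopf}, although the argument is different.

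\textbf{Contributions:}
\begin{enumerate}
\item \emph{Classification of the geodesics of lifts.} Let $(\mu_s)$ be a Wasserstein geodesic whose endpoints have Gaussian decay. Suppose that $\mu_s$ is a lift without cutoff for infinitely many $s$, where both signal and window may depend on $s$. Then
\[
\mu_s=\mu_f^{U_{-sh}\psi}\qquad\text{for all }s,
\]
with one signal $f$, one window $\psi$, and time-frequency shifts $U_{-sh}$ along a line (Theorem \ref{thm:A}). So the family of \cite{CPBI} is the only one in this class, and a geodesic between two different lifts with the same window and Gaussian decay contains only finitely many lifts (Corollary \ref{cor:A}). The classification is false under Schwartz decay (Remark \ref{rmk:schwartz}).
\item \emph{A universal bound for the Gaussian window.} For the Gaussian window matched to the metric, with a hard cutoff or none, every nonconstant geodesic is a lift at no more than $28$ intermediate times (Theorem \ref{thm:B}). Only finite second moments are assumed. For the soft cutoff, the same bound holds if each time is weighted by the mass that the cutoff leaves undamped.
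\item \emph{Transport without the phase.} For the same window, a Euclidean Wasserstein geodesic which is a spectrogram at more than $8$ intermediate times is a time-frequency shift of one signal (Theorem \ref{thm:C}). This holds for any fixed positive power of the STFT magnitude.
\end{enumerate}
The numbers $28$ and $8$ come from counting zeros, and we do not know whether they can be replaced by $0$. Barycenters of three or more signals and entropic regularization are not treated.

Section \ref{sec:group} fixes the geometry and associates an operator with each lift. Section \ref{sec:OT} describes a Wasserstein geodesic through a phase graph in Lagrangian coordinates. The three results are proved in Sections \ref{sec:A}, \ref{sec:B} and \ref{sec:C}. Appendix \ref{app} contains the facts that we use on approximate differentials and exponential polynomials.

\section{The reduced Heisenberg group}\label{sec:group}

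\subsection{Coordinates and geodesics}

Let $\T=\R/2\pi\Z$. The group $\rH$ is $\R^2\times\T$ with the product $(t,\omega,\phi)\star(t',\omega',\phi')=(t+t',\omega+\omega',\phi+\phi'+\omega t')$. We fix a scale $\lambda>0$ and use the coordinates
\[
z=t/\lambda-i\lambda\omega\in\C,\qquad \sigma=\phi-t\omega/2\in\T .
\]
Set $[z,z']=\im(\bar zz')$ and $v^\flat=\re(\bar v\,dz)$, and let
\[
\beta=\tfrac12[z,dz],\qquad \vol=d\beta=\tfrac i2\,dz\wedge d\bar z .
\]
We write $\vol$ for Lebesgue measure as well. The product becomes $(z,\sigma)\star(z',\sigma')=(z+z',\sigma+\sigma'+\frac12[z,z'])$, and the contact form $d\phi-\omega\,dt$ becomes $d\sigma-\beta$. The length of a horizontal curve is the Euclidean length of its projection to $\C$. The resulting distance $\dist$ is the one denoted $\mathring d_{\mathbb H,\lambda}$ in \cite{CPBI}. Left translations and the rotations $\mathsf r_\alpha(z,\sigma)=(e^{i\alpha}z,\sigma)$ are isometries. A segment followed by a circle of area at most $\pi$ joins any two points, so
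\begin{equation}\label{eq:dist}
|z-z'|\le\dist\bigl((z,\sigma),(z',\sigma')\bigr)\le|z-z'|+2\pi .
\end{equation}
Throughout, $I=[s_-,s_+]$ is an interval of length one, and geodesics are minimizing and have constant speed.

\begin{proposition}\label{prop:geo}
Let $\gamma=(z_s,\sigma_s)_{s\in I}$ be a nonconstant geodesic of $\rH$, with $0\in I$.
\begin{enumerate}[label=(\roman*)]
\item There are $v\in\C\setminus\{0\}$ and $\kappa\in[-2\pi,2\pi]$ such that
\begin{equation}\label{eq:geo}
\dot z_s=e^{i\kappa s}v,\qquad \dot\sigma_s=\tfrac12[z_s,\dot z_s].
\end{equation}
\item If $s<s'$ and $[s,s']\subsetneq I$, then $\dist^2/(2(s'-s))$ is smooth near $(\gamma_s,\gamma_{s'})$. Its differentials in the two variables at this point are $-p_s$ and $p_{s'}$, where $p_s=\dot z_s^\flat+\kappa(d\sigma-\beta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In the simply connected Heisenberg group these facts are classical \cite{AR,ABB}. Geodesics are projections of trajectories of the Hamiltonian $\frac12|p_z+\frac i2p_\sigma z|^2$, with $p_\sigma=\kappa$, and they minimize up to one full turn. The squared distance is smooth at pairs with distinct planar projections, and its differential is given by the covector of the trajectory.

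The distance in $\rH$ equals the distance between two representatives exactly when the area between the connecting arc and its chord is at most $\pi$ \cite[Proposition 2.2]{CPBI}. A proper subarc of $\gamma$ turns by less than $2\pi$ and has area less than $\pi$. Hence the two distances agree, and are smooth, near its endpoints.
\end{proof}

For constant geodesics we put $v=0$ and $\kappa=0$. We extend every geodesic to all $s\in\R$ by \eqref{eq:geo}. The extension need not be minimizing.

\subsection{Phase lifts and their Weyl transform}

The Schr\"odinger representation is $U_{(t,\omega,\phi)}f(\tau)=e^{i\phi}e^{i\omega(\tau-t)}f(\tau-t)$. We write $U_z$ for its value at the point with coordinates $(z,0)$, so that $U_x=e^{i\sigma}U_z$ for $x=(z,\sigma)$. The \emph{transform} of $(f,\psi)$ is the continuous function
\[
u(z)=\langle f,U_z\psi\rangle=e^{-it\omega/2}G_\psi f(t,\omega).
\]
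For any Borel function $\tilde u$ with $\|\tilde u\|_{L^1(\C)}=1$, let
\[
\mu[\tilde u]=(\mathrm{id},\arg\tilde u)_\#\bigl(|\tilde u|\,\vol\bigr)\in\calP(\rH).
\]

\begin{definition}[\cite{CPBI}]\label{def:lift}
Let $f,\psi\in L^2(\R;\C)\setminus\{0\}$ have transform $u$.
\begin{enumerate}[label=(\roman*)]
\item If $u\in L^1$, we multiply $f$ by a positive number so that $\|u\|_1=1$, and call $\mu_f^\psi=\mu[u]$ a \emph{lift}.
\item For $\epsilon>0$, let $\chi_\epsilon$ be the hard cutoff $\mathbf 1_{(\epsilon,\infty)}$ or the soft cutoff $a\mapsto\min\{1,\max\{0,a/\epsilon-1\}\}$, and let $\chi_0=1$. If $\tilde u=\chi_\epsilon\bigl(|u|/(\|f\|_2\|\psi\|_2)\bigr)u$ is integrable and nonzero, we scale $f$ so that $\|\tilde u\|_1=1$, and call $\mu^\psi_{f,\epsilon}=\mu[\tilde u]$ a \emph{cutoff lift}.
\end{enumerate}
\end{definition}

The \emph{undamped region} of a cutoff lift is the open set $\{|u|>\epsilon\|f\|_2\|\psi\|_2\}$, with $2\epsilon$ in place of $\epsilon$ for the soft cutoff. There $\tilde u=u$. The integral of $|u|$ over this region is the \emph{undamped mass}. It equals $1$ for the hard cutoff and for $\epsilon=0$.

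By \cite[Theorem 4.5]{CPBI}, left translation by $x$ replaces $f$ by $U_xf$, with or without cutoff. The right translation $R_h(x)=x\star(h,0)$ acts on the window:
\begin{equation}\label{eq:right}
(R_h)_\#\mu_f^\psi=\mu_f^{U_{-h}\psi},\qquad h\in\C .
\end{equation}

The Gaussian window matched to the metric is $\psi_\lambda(\tau)=(\pi\lambda^2)^{-1/4}e^{-\tau^2/(2\lambda^2)}$. The functions $U_x\psi_\lambda$ are called \emph{atoms}, and they span a dense subspace of $L^2$. One has $\langle U_{(z,\sigma)}\psi_\lambda,\psi_\lambda\rangle=e^{i\sigma-|z|^2/4}$. With this window, $u=Fe^{-|z|^2/4}$ for an entire function $F$ \cite[Section 3.4]{Groch}. Consequently
\begin{equation}\label{eq:CR}
\frac{du}u-i\beta=\Bigl(\frac{F'}F-\frac{\bar z}2\Bigr)dz\qquad\text{on }\{u\ne0\}.
\end{equation}
For the signal $U_c\psi_\lambda$, the function $F$ is a multiple of $e^{\bar cz/2}$.

The \emph{Weyl transform} of $\mu\in\calP(\rH)$ is the operator $K(\mu)=\int U_x\dd\mu(x)$, which has norm at most $1$. We write $f\otimes\psi$ for the operator $\eta\mapsto\langle\eta,\psi\rangle f$.

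\begin{lemma}\label{lem:weyl}
Let $u$ be the transform of $(f,\psi)$, and let $K=2\pi f\otimes\psi$.
\begin{enumerate}[label=(\roman*)]
\item $K=\int u(z)U_z\,\vol$ weakly. In particular, $K(\mu[u])=K$ if $\|u\|_1=1$.
\item $KU_x^{-1}K=2\pi e^{-i\sigma}u(z)K$ for every $x=(z,\sigma)$.
\item If $\|u\|_1=1$, then $|u|\le1/2\pi$, and for all $z,h\in\C$,
\[
\bigl||u(z+h)|-|u(z)|\bigr|\le\frac1{2\pi}\int\min\{2,|h||z'|\}\dd\mu[u](z',\sigma').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Moyal's identity \cite[Theorem 3.2.1]{Groch}, and (ii) follows from $\langle U_x^{-1}f,\psi\rangle=e^{-i\sigma}u(z)$.

For (iii) we may assume $\|\psi\|_2=1$. Then $|u|\le\|f\|_2=\|K\|/2\pi\le1/2\pi$. Write $U_h\psi=b\psi+\eta$ with $|b|\le1$ and $\eta\perp\psi$. This gives $|u(z+h)|\le|u(z)|+\|f\|_2\|\eta\|_2$. Moreover $(U_hKU_h^{-1}-K)\eta=2\pi\|\eta\|_2^2\,U_hf$, so
\[
2\pi\|f\|_2\|\eta\|_2\le\|U_hKU_h^{-1}-K\|\le\int|e^{i[h,z']}-1|\dd\mu[u].
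\]
Exchanging $z$ and $z+h$ gives the other inequality.
\end{proof}

\section{Optimal transport of phase graphs}\label{sec:OT}

Let $(\mu_s)_{s\in I}$ be a geodesic of $(\calP_2(\rH),W_2)$. By \cite[Corollary 7.22]{Villani}, there is a probability measure $\Pi$ on the geodesics $\gamma\colon I\to\rH$ under which $\gamma_s$ has law $\mu_s$ and $(\gamma_s,\gamma_{s'})$ is an optimal coupling for all $s,s'\in I$. Let $\Gamma=\supp\Pi$. We recall that the support of an optimal coupling is $\dist^2$-cyclically monotone. In this section, time is translated so that a chosen interior point of $I$ is $0$. We call it the \emph{reference time}.

\subsection{Regularity at interior times}

The next lemma is a version of Mather's Lipschitz graph principle; see \cite[Chapter 8]{Villani} and, for the Heisenberg group, \cite{FJ}. The proof by two touching functions comes from weak KAM theory \cite{Fathi}. We include it because the measures are singular and the group is a quotient.

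\begin{lemma}\label{lem:mather}
The map $\gamma\mapsto\gamma_0$ is a homeomorphism from $\Gamma$ onto $\supp\mu_0$. There is a function $\varphi\colon\rH\to\R$ with the following property. On the relatively open set of $y\in\supp\mu_0$ whose geodesic is nonconstant, the covector $p^y$ of this geodesic at time $0$ is locally Lipschitz in coordinates, and $\varphi$ is differentiable at $y$ with differential $p^y$.
\end{lemma}
\begin{proof}
By cyclical monotonicity and Rockafellar's construction \cite[Chapter 5]{Villani}, there are real functions $\varphi_\pm$ on the two sets of endpoints such that
\[
\varphi_+(\gamma'_{s_+})-\varphi_-(\gamma_{s_-})\le\tfrac12\dist^2(\gamma_{s_-},\gamma'_{s_+}),\qquad\gamma,\gamma'\in\Gamma,
\]
with equality for $\gamma=\gamma'$. Set
\[
g^-_\gamma(y)=\varphi_-(\gamma_{s_-})+\frac{\dist^2(\gamma_{s_-},y)}{2|s_-|},\qquad
g^+_\gamma(y)=\varphi_+(\gamma_{s_+})-\frac{\dist^2(y,\gamma_{s_+})}{2s_+},\qquad
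\varphi=\inf_{\gamma\in\Gamma}g^-_\gamma .
\]
The triangle inequality gives $g^+_\gamma\le\varphi\le g^-_\gamma$ everywhere, with equality at $\gamma_0$.

If $\gamma$ is nonconstant, both bounds are smooth near $\gamma_0$ and have differential $p_0$ at that point, by Proposition \ref{prop:geo}. So $d\varphi(\gamma_0)=p_0$, and this covector determines $\gamma$. If $\gamma$ is constant, then $|\varphi-\varphi(\gamma_0)|\le C\dist^2(\cdot,\gamma_0)$. The horizontal derivatives of $\varphi$ then vanish at $\gamma_0$, so no nonconstant geodesic of $\Gamma$ is at this point at time $0$. Hence $\gamma\mapsto\gamma_0$ is injective.

Let $\gamma,\gamma'\in\Gamma$ have lengths $L,L'$, and let $\delta=\dist(\gamma_0,\gamma'_0)$. Exchanging their endpoints gives
\[
L^2+L'^2\le(|s_-|L+s_+L'+\delta)^2+(|s_-|L'+s_+L+\delta)^2,
\]
that is, $|s_-|s_+(L-L')^2\le\delta(L+L')+\delta^2$. Thus $L'$ is bounded when $L$ and $\delta$ are. By the Arzel\`a-Ascoli theorem the map $\gamma\mapsto\gamma_0$ is proper, and so it is a homeomorphism onto $\supp\mu_0$.

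It follows that, near a point with nonconstant geodesic, the functions $g^\pm_\gamma$ have uniform $C^2$ bounds. Therefore $|\varphi(y')-\varphi(y)-p^y(y'-y)|\le C|y'-y|^2$ for $y\in\supp\mu_0$ and all $y'$ in a coordinate neighbourhood. For $y,y'\in\supp\mu_0$ and $|\xi|=|y'-y|$, apply this to the pairs $(y,y')$, $(y,y'+\xi)$ and $(y',y'+\xi)$. The result is $|p^y-p^{y'}|\le6C|y-y'|$.
\end{proof}

\subsection{Lagrangian description}\label{subsec:lag}

Assume now that $\mu_0=\mu[\tilde u_0]$, that $\Omega=\{\tilde u_0\ne0\}$ is open, and that the phase $\vartheta_0=\arg\tilde u_0$ is smooth on $\Omega$. Put $\rho_0=|\tilde u_0|$ and $B_0=d\vartheta_0-\beta$. For $z\in\Omega$, let
\[
\gamma^z_s=(T_sz,\sigma_s(z)),\qquad s\in\R,
\]
be the extended geodesic of $\Gamma$ that passes through $(z,\vartheta_0(z))$ at time $0$, and let $v(z),\kappa(z)$ be its parameters. Then $\Pi$ is the law of $\gamma^z$ when $z$ has density $\rho_0$.

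By Lemma \ref{lem:mather}, $v$ is continuous on $\Omega$, and $v,\kappa$ are locally Lipschitz on $\{v\ne0\}$. On this set, the function $a(z)=\varphi(z,\vartheta_0(z))$ satisfies
\begin{equation}\label{eq:exact}
da=v^\flat+\kappa B_0 .
\end{equation}
Since $dB_0=-\vol$, we get
\begin{equation}\label{eq:closed}
d(v^\flat)+d\kappa\wedge B_0=\kappa\,\vol\qquad\text{a.e.}
\end{equation}
The functions $v,\kappa$ are countably Lipschitz on all of $\Omega$, and from now on $d$ denotes the approximate differential (Appendix \ref{app}). With this convention, \eqref{eq:closed} also holds a.e.\ on $\{v=0\}$. At a.e.\ $z$, the forms $dT_s$ and $d\sigma_s$ exist for all real $s$. We define the Jacobian $\Delta_s(z)$ by $\frac i2\,dT_s\wedge d\bar T_s=\Delta_s\vol$.

Where $\kappa\ne0$, the planar trajectory is a circle. We write
\begin{equation}\label{eq:circle}
\zeta=\frac v{i\kappa},\quad c=z-\zeta,\quad w=e^{i\kappa s},\qquad T_s=c+w\zeta,\qquad dT_s=dc+w(d\zeta+is\zeta\,d\kappa).
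\end{equation}

\begin{lemma}\label{lem:jac}
The following statements hold at a.e.\ $z\in\Omega$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa=0$, then $S=Dv$ is symmetric, $dT_s=dz+s\,dv$, and $\Delta_s=\det(\mathrm{Id}+sS)$.
\item If $\kappa\ne0$, then $\Delta_s=D_0(s)+2\re(D_1(s)w)$, where $D_0,D_1$ are affine in $s$ and
\[
D_1\vol=\tfrac i2(d\zeta+is\zeta\,d\kappa)\wedge d\bar c,\qquad \dot D_0\vol=\tfrac12\,d|\zeta|^2\wedge d\kappa .
\]
\item If $\kappa\ne0$ and $d\kappa=0$, then $\Delta_s=0$ for some real $s$.
\end{enumerate}
Moreover, if $s$ is an interior point of $I$ and $\mu_s=\mu[\tilde u_s]$, then
\begin{equation}\label{eq:transport}
\tilde u_s(T_sz)\,|\Delta_s(z)|=\rho_0(z)e^{i\sigma_s(z)}\qquad\text{for a.e. }z\in\Omega .
\end{equation}
\end{lemma}
\begin{proof}
Where $d\kappa=0$, equation \eqref{eq:closed} says that $Dv=\frac{i\kappa}2+S$ with $S$ symmetric, $i$ being the rotation by $\pi/2$. This proves (i), because $d\kappa=0$ a.e.\ on $\{\kappa=0\}$. In case (iii) it gives
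\[
DT_s=\mathrm{Id}+\frac{w-1}{i\kappa}Dv=e^{i\kappa s/2}\Bigl(\cos\frac{\kappa s}2\,\mathrm{Id}+\frac2\kappa\sin\frac{\kappa s}2\,S\Bigr).
\]
This matrix is singular for some $s$, since $S$ has a real eigenvalue. Part (ii) follows by expanding \eqref{eq:circle}.

Finally, if $\mu_s=\mu[\tilde u_s]$, then $\sigma_s(z)=\arg\tilde u_s(T_sz)$ for a.e.\ $z$. For these $z$ the point $T_sz$ determines $\gamma^z_s$, and hence $z$, by Lemma \ref{lem:mather} at time $s$. So $T_s$ is injective on a set of full measure, and it pushes $\rho_0$ forward to $|\tilde u_s|$. The area formula gives \eqref{eq:transport}; see \cite[Lemma 5.5.3]{AGS}.
\end{proof}

\section{Geodesics of lifts with arbitrary windows}\label{sec:A}

No cutoff is used in this section.

\begin{theorem}\label{thm:A}
Let $(\mu_s)_{s\in I}$ be a geodesic of $\calP_2(\rH)$ such that
\begin{equation}\label{eq:gauss}
\int e^{\delta|z|^2}\dd(\mu_{s_-}+\mu_{s_+})<\infty\qquad\text{for some }\delta>0 .
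\end{equation}
Suppose that, for infinitely many $s\in I$, the measure $\mu_s$ is the lift of some signal $f_s$ with some window $\psi_s$. Then there are $f,\psi$ and $h\in\C$ such that
\[
\mu_s=(R_{sh})_\#\mu_f^\psi=\mu_f^{U_{-sh}\psi}\qquad\text{for all }s\in I .
\]
\end{theorem}

Conversely, every such curve in $\calP_2(\rH)$ is a geodesic, by \cite[Proposition 3.7]{CPBI}.

We keep the assumptions of the theorem until its proof is complete. Let $\calT$ be a countably infinite set of interior times at which $\mu_s=\mu[u_s]$ is a lift, and take one of them as the reference time $0$. For every real $s$, let $\mu_s$ be the law of the extended geodesic at time $s$, and let $K_s=K(\mu_s)$.

\subsection{Analytic continuation in time}

\begin{lemma}\label{lem:analytic}
For any two atoms $\xi,\eta$, the functions $s\mapsto\langle K_s\eta,\xi\rangle$ and $(s,x)\mapsto\langle K_sU_x^{-1}K_s\eta,\xi\rangle$ are real-analytic on $\R$ and on $\R\times\rH$. For $s\in\calT$, the function $u_s$ is real-analytic.
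\end{lemma}
\begin{proof}
The second function is
\[
\iint\langle U_{\gamma'_s\star x^{-1}\star\gamma_s}\eta,\xi\rangle\dd\Pi(\gamma)\dd\Pi(\gamma').
\]
With $x=(z,\sigma)$, the integrand is $\exp\bigl(i(\sigma'_s-\sigma+\sigma_s)+P(z'_s,z,z_s)\bigr)$. Here $P$ is a quadratic polynomial in the six real coordinates, and $\re P\le0$ for real arguments.

The real coordinates of $\gamma_s$ extend to entire functions of $s$. Put $N(\gamma)=1+|z_0|+|v|$. Since $|\kappa|\le2\pi$, on bounded sets of complex $s$ the planar coordinates and their derivatives are $O(N)$, and $\dot\sigma_s=O(N^2)$. In a complex ball of radius $r\le1$ around a given real point $(s,x)$, the integrand is therefore holomorphic and bounded by $\exp\bigl(Cr(N(\gamma)^2+N(\gamma')^2)\bigr)$, with $C$ independent of $r$. By \eqref{eq:dist}, $N(\gamma)\le C(1+|z_{s_-}|+|z_{s_+}|)$. So \eqref{eq:gauss} makes the bound integrable for small $r$, which proves analyticity. The first function is treated in the same way.

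For $s\in\calT$, choose atoms with $\langle K_s\eta,\xi\rangle\ne0$. By Lemma \ref{lem:weyl},
$2\pi u_s(z)=\langle K_sU_z^{-1}K_s\eta,\xi\rangle/\langle K_s\eta,\xi\rangle$.
\end{proof}

In particular, Section \ref{subsec:lag} applies, and $\Omega=\{u_0\ne0\}$ has full measure in $\C$.

\begin{proposition}\label{prop:nofocus}
There are a set $\Omega_1\subset\Omega$ of full measure and a discrete set $Z\subset\R$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\Delta_s(z)\ge2\pi\rho_0(z)>0$ for all $z\in\Omega_1$ and all $s\in\R$.
\item For $s\in\R\setminus Z$, the measure $\mu_s=\mu[u_s]$ is a lift, and $u_s(T_sz)\Delta_s(z)=\rho_0(z)e^{i\sigma_s(z)}$ for all $z\in\Omega_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Omega_1$ be a measurable set of full measure on which Lemma \ref{lem:jac} holds, including \eqref{eq:transport} for all $s\in\calT$. Fix $z\in\Omega_1$. By Lemma \ref{lem:weyl}(ii),
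\begin{equation}\label{eq:operator}
\pm\Delta_s(z)\,K_sU_{\gamma^z_s}^{-1}K_s=2\pi\rho_0(z)K_s
\end{equation}
for all $s\in\calT$. One of the two signs occurs for infinitely many $s$ in the bounded set $\calT$. Tested against atoms, both sides are analytic in $s$. So \eqref{eq:operator} holds with this sign for every real $s$. At $s=0$ we have $\Delta_0=1$, which shows that the sign is $+$.

The set $Z=\{s:K_s=0\}$ is discrete, by analyticity and because $K_0\ne0$. For $s\notin Z$, taking norms in \eqref{eq:operator} and using $\|K_s\|\le1$ gives $|\Delta_s(z)|\ge2\pi\rho_0(z)$. Part (i) follows by continuity in $s$.

The $2\times2$ minors of $K_s$ with respect to atoms are analytic and vanish on $\calT$, so they vanish identically. Thus $K_s=2\pi f_s\otimes\psi_s$ for $s\notin Z$. Let $u_s$ be the transform of $(f_s,\psi_s)$. Comparing \eqref{eq:operator} with Lemma \ref{lem:weyl}(ii) gives the identity in (ii). By the area formula, $\mu_s=\mu[n_su_s]$, where $n_s$ counts the preimages in $\Omega_1$ under $T_s$. Hence $K_s=\int n_su_sU_z\,\vol$.

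By Lemma \ref{lem:weyl}(i), the function $(n_s-1)u_s\in L^1+L^2$ is therefore orthogonal to $z\mapsto\langle\xi,U_z\eta\rangle$ for all atoms $\xi,\eta$. Up to constants, these functions are all the translates and modulations of $e^{-|z|^2/4}$. So $n_su_s=u_s$ a.e., and $\mu_s=\mu[u_s]$.
\end{proof}

\subsection{Exclusion of circular trajectories}

\begin{proposition}\label{prop:nocircle}
The set $\{\kappa=0\}$ has positive measure.
\end{proposition}
\begin{proof}
Suppose not. Then the open set $O=\{z\in\Omega:\kappa(z)\ne0\}$ has full measure, and $v,\kappa,c,\zeta$ are locally Lipschitz on it.

\emph{Step 1: the Jacobian is periodic.} By Lemma \ref{lem:jac}(iii) and Proposition \ref{prop:nofocus}(i), $d\kappa\ne0$ a.e. Along a progression $s\in s_*+2\pi\Z/\kappa$, the Jacobian is an affine function of $s$ with slope $\dot D_0+2\re(\dot D_1e^{i\kappa s_*})$. It is positive on the whole progression, so this slope vanishes for every $s_*$. Thus $\dot D_0=\dot D_1=0$. This means that $\Delta_s$ has period $2\pi/|\kappa|$ and that
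\begin{equation}\label{eq:nested}
d\kappa\wedge dc=0,\qquad d\kappa\wedge d|\zeta|^2=0\qquad\text{a.e.}
\end{equation}

\emph{Step 2: almost every circle avoids the zeros of $u_0$.} Let $\rho_s=|u_s|$ for $s\notin Z$. Since $|T_sz|\le|c|+|\zeta|$ for all $s$, Lemma \ref{lem:weyl}(iii) and dominated convergence show that the functions $\rho_s$ are uniformly bounded and equicontinuous.

They also converge weakly as $s\to\infty$. Indeed, for $g\in C_c(\C)$,
\[
\int g\rho_s\,\vol=\int g(c+e^{i\kappa s}\zeta)\rho_0\,\vol .
\]
Replace $\alpha\mapsto g(c+e^{i\alpha}\zeta)$ by a Fej\'er mean $\sum_{|k|\le n}g_k(z)e^{ik\alpha}$. By dominated convergence, the error in the integral tends to $0$ as $n\to\infty$, uniformly in $s$. The law of $\kappa$ is absolutely continuous, because $d\kappa\ne0$ a.e. So the terms with $k\ne0$ tend to $0$ as $s\to\infty$, by the Riemann-Lebesgue lemma.

It follows that $\rho_s$ converges locally uniformly to a continuous function $\bar\rho$. For a.e.\ $z$, both $T_sz$ and $\Delta_s(z)$ have period $2\pi/|\kappa|$. Taking the limit along progressions that avoid $Z$ in Proposition \ref{prop:nofocus}(ii), we obtain
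\[
\bar\rho(T_sz)=\rho_0(z)/\Delta_s(z)
\]
for all but countably many $s$, and then for all $s$ by continuity. At $s=0$ this gives $\bar\rho=\rho_0$. Hence $\rho_0(T_sz)>0$ for all $s$. The open set $O'$ of those $z\in O$ whose whole circle lies in $\Omega$ therefore has full measure.

\emph{Step 3: the circles are integral curves of $v$.} At a.e.\ point, let $e$ span $\ker d\kappa$. By \eqref{eq:nested}, $dc(e)=0$ and $0=d|\zeta|^2(e)=2\re(\bar\zeta e)$. So $e$ is parallel to $v=i\kappa\zeta$, and $d\kappa(v)=dc(v)=0$ a.e. Since $v,\kappa,c$ are locally Lipschitz, the derivatives along $v$ of the mollifications of $\kappa$ and $c$ tend to zero locally uniformly. Hence $\kappa$ and $c$ are constant on every integral curve of $v$ in $O$, and the curve starting at $z$ is $s\mapsto T_sz$.

If $z\in O'$, this curve never leaves $O$. Indeed, at a first exit point, which lies in $\Omega$, the continuous function $|v|$ would keep its positive value. Then $\kappa$ would be continuous there and keep its value too.

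\emph{Step 4: quantization.} Integrate \eqref{eq:exact} counterclockwise over the circle of a point $z\in O'$. If $n\in\Z$ is the winding number of $u_0$ along it, then
\[
0=\oint v^\flat+\kappa\oint d\vartheta_0-\kappa\oint\beta=\kappa\bigl(2\pi|\zeta|^2+2\pi n-\pi|\zeta|^2\bigr).
\]
So $|\zeta|^2\in2\Z$, and the radius is constant on any disc in $O'$. The centre $c$ is continuous on this disc, and it is not constant, because a disc is not contained in a circle. We thus find two circles of the same radius with distinct, arbitrarily close centres. They cross transversally, although $v\ne0$ is tangent to both. This is a contradiction.
\end{proof}

\subsection{Straight trajectories and conclusion}

\begin{proof}[Proof of Theorem \ref{thm:A}]
By Proposition \ref{prop:nocircle}, $E=\{\kappa=0\}$ has positive measure. At a.e.\ point of $E$, the symmetric matrix $S=Dv$ satisfies $\det(\mathrm{Id}+sS)>0$ for all real $s$. Hence $dv=0$ and $\Delta_s=1$ a.e.\ on $E$. Fix $s_1\in\calT\setminus\{0\}$, and consider the real-analytic function
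\[
\Psi(z,h)=u_{s_1}(z+s_1h)-e^{is_1[z,h]/2}u_0(z).
\]
By \eqref{eq:transport}, $\Psi(z,v(z))=0$ a.e.\ on $E$. Lemma \ref{lem:freeze} gives $h\in\C$ with $\Psi(\cdot,h)\equiv0$. In other words, $\mu_{s_1}=(R_{s_1h})_\#\mu_0$.

Comparing planar means, and using that $(\gamma_0,\gamma_{s_1})$ is optimal, we find
\[
|s_1h|^2=\Bigl|\int(T_{s_1}z-z)\rho_0\,\vol\Bigr|^2\le\int|T_{s_1}z-z|^2\rho_0\,\vol\le\int|s_1v|^2\rho_0\,\vol=W_2^2(\mu_0,\mu_{s_1})\le|s_1h|^2 .
\]
Equality holds throughout. So almost every trajectory has displacement $s_1h$ and is as long as its chord. It is therefore a straight line with velocity $h$. This proves $\mu_s=(R_{sh})_\#\mu_0$ for all $s$, and \eqref{eq:right} completes the proof.
\end{proof}

\begin{corollary}\label{cor:A}
Let $f,g,\psi\in L^2\setminus\{0\}$ satisfy $|G_\psi f|+|G_\psi g|\le Ce^{-\delta|z|^2}$ for some $C,\delta>0$, and suppose that $g$ is not a positive multiple of $f$. Then every geodesic from $\mu_f^\psi$ to $\mu_g^\psi$ is a lift, of any signal with any window, at only finitely many times.
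\end{corollary}
\begin{proof}
Otherwise $\mu_g^\psi=\mu_f^{U_{-h}\psi}$ for some $h$. Taking Weyl transforms gives $g\otimes\psi=f\otimes U_{-h}\psi$ for the normalized signals. So $\psi$ is an eigenvector of $U_h$. Since $\langle\psi,U_z\psi\rangle\to0$ as $|z|\to\infty$, this forces $h=0$, and then $g=f$.
\end{proof}

\begin{remark}\label{rmk:schwartz}
Schwartz decay cannot replace \eqref{eq:gauss}. Let $\lambda=1$, and take nonzero smooth functions $f,\psi_+,\psi_-$ with compact support in $(-1,1)$, $(2,3)$ and $(-3,-2)$. For $s\in[0,1]$, let $\psi_s(\tau)=\psi_+(\tau-s)+\psi_-(\tau+s)$. The transform of $(f,\psi_s)$ is a Schwartz function made of two pieces, supported in $\{t<0\}$ and $\{t>0\}$. Their lifts move apart along horizontal lines at unit speed. The planar map from time $s$ to time $s'>s$ is $z\mapsto z+(s'-s)\operatorname{sgn}t$, which is the gradient of a convex function. By \eqref{eq:dist}, $s\mapsto\mu_f^{\psi_s}$ is a geodesic. It consists of lifts, but it is not a right translation.
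\end{remark}

\section{A universal bound for the Gaussian window}\label{sec:B}

In this section the window is $\psi_\lambda$, and the cutoff $\chi_\epsilon$ is fixed, with $\epsilon\ge0$.

\begin{theorem}\label{thm:B}
Let $(\mu_s)_{s\in I}$ be a nonconstant geodesic of $\calP_2(\rH)$. Let $\calT$ be the set of interior times at which $\mu_s=\mu^{\psi_\lambda}_{f_s,\epsilon}$ for some signal $f_s$, and let $m_s$ be the undamped mass of this cutoff lift. Then
\[
\sum_{s\in\calT}m_s\le28 .
\]
In particular, for the hard cutoff and for $\epsilon=0$, the set $\calT$ has at most $28$ elements.
\end{theorem}

Suppose that the inequality fails. Then it fails for a finite subset of $\calT$. The corresponding sum is the expected number of times in this subset at which a trajectory lies over the undamped region. So there are a set $\calT'\subset\calT$ of $29$ times and a set $\Gamma'\subset\Gamma$ with $\Pi(\Gamma')>0$, all of whose trajectories lie over the undamped region at every $s\in\calT'$.

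Take any element of $\calT'$ as the reference time, and let $E=\{z\in\Omega:\gamma^z\in\Gamma'\}$. For $s\in\calT'$, let $u_s=F_se^{-|z|^2/4}$ be the transform of $f_s$, normalized as in Definition \ref{def:lift}. Equation \eqref{eq:transport} becomes
\begin{equation}\label{eq:transportB}
u_s(T_sz)\,|\Delta_s(z)|=|u_0(z)|e^{i\sigma_s(z)}\qquad\text{for }s\in\calT'\text{ and a.e. }z\in E .
\end{equation}

\subsection{The Cauchy-Riemann equation along a trajectory}

Let $b_s=d\sigma_s-\frac12[T_s,dT_s]$. Then $b_0=B_0$, and \eqref{eq:geo} gives $\partial_sb_s=-[\dot T_s,dT_s]$. Integrating, we obtain a.e.
\begin{equation}\label{eq:b}
b_s-B_0=\begin{cases}
-s[v,dz]-\frac{s^2}2[v,dv]&\text{if }\kappa=0,\\[2pt]
\re\bigl(i\bar\zeta(\bar w-1)\,dc\bigr)+\frac{\kappa s}2\,d|\zeta|^2&\text{if }\kappa\ne0 .
\end{cases}
\end{equation}
Put $Q=F_0'/F_0-\bar z/2$, so that $d\log|u_0|+iB_0=Q\,dz$ by \eqref{eq:CR}.

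\begin{lemma}\label{lem:Xi}
The coefficients of $\Delta_s$ in Lemma \ref{lem:jac}(i) and (ii) are countably Lipschitz on the corresponding parts of $E$. At a.e.\ $z\in E$,
\[
\Xi(s):=\Bigl(\Delta_s\bigl(Q\,dz+i(b_s-B_0)\bigr)-d\Delta_s\Bigr)\wedge dT_s=0\qquad\text{for all }s\in\R .
\]
\end{lemma}
\begin{proof}
For $s\in\calT'$, equation \eqref{eq:transportB} shows that $|\Delta_s|$ is countably Lipschitz on $E$. So is $\Delta_s$, after splitting $E$ according to its sign. On $\{\kappa=0\}$, three values determine the coefficients of the quadratic polynomial $\Delta_s$. On $\{\kappa\ne0\}$, $\Delta_s$ is a combination of the six functions $s^je^{ik\kappa s}$ with $j\in\{0,1\}$ and $|k|\le1$. By Lemma \ref{lem:PS}, a nontrivial combination has at most $7$ zeros in $I$. The matrix of their values on $\calT'$ therefore has rank six, and it depends smoothly on $\kappa$. So the coefficients are smooth functions of $\kappa$ and $(\Delta_s)_{s\in\calT'}$. This proves the first claim and defines $d\Delta_s$ for all $s$.

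For $s\in\calT'$, the logarithmic differential of \eqref{eq:transportB} reads
\[
T_s^*\Bigl(\frac{du_s}{u_s}-i\beta\Bigr)=d\log|u_0|+ib_s-\frac{d\Delta_s}{\Delta_s}.
\]
By \eqref{eq:CR} the left side is a multiple of $dT_s$. Hence $\Xi$ vanishes at the $29$ points of $\calT'$.

If $\kappa=0$, then $\Xi$ is a polynomial of degree at most $5$. Let $\kappa\ne0$. The quantities $\Delta_s$, $b_s$ and $dT_s$ have degree at most $1$ in $s$, and $d\Delta_s$ has degree at most $2$. The form $dT_s$ contains the powers $w^0,w^1$, and the other three contain $w^{-1},w^0,w^1$. Thus $\Xi=\sum_{k=-2}^3P_k(s)e^{ik\kappa s}\,\vol$ with $\deg P_k\le3$. By Lemma \ref{lem:PS}, it has at most $24-1+5=28$ zeros in $I$, unless all $P_k$ vanish.
\end{proof}

\begin{proposition}\label{prop:local}
At a.e.\ $z\in E$, either $v(z)=0$, or $\kappa(z)\ne0$ and $f_0$ is a multiple of the atom $U_{c(z)}\psi_\lambda$.
\end{proposition}
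\begin{proof}
We identify $2$-forms with their densities. We use repeatedly that a countably Lipschitz function which vanishes a.e.\ on a set has zero differential a.e.\ on that set.

\emph{The set where $\kappa=0$ and $v\ne0$.} One has $[v,dv]\wedge dv=-v\det S$. By \eqref{eq:b}, the coefficient of $s^5$ in $\Xi$ is $\frac i2v(\det S)^2$. So $\det S=0$ and $\Delta_s=1+sm$, where $m=\tr S$. In particular, $d\Delta_s\wedge dT_s$ has degree at most $2$.

Rotate the coordinates so that $S=\operatorname{diag}(m,0)$ at the point considered, and write $v=v_1+iv_2$. Then $[v,dz]\wedge dv=-mv_1$ and $[v,dv]\wedge dz=-imv_2$. The coefficient of $s^3$ in $\Xi$ is $im^2(v_1+\frac i2v_2)$, so $m=0$. Now $S=0$, $\Delta_s=1$ and $\Xi=-is[v,dz]\wedge dz=isv$. This contradicts $v\ne0$, so the set is null.

\emph{The set where $\kappa\ne0$.} The coefficient of $w$ in $ib_s$ is $\frac12\zeta\,d\bar c$. Hence the coefficient of $w^3$ in $\Xi$ is
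\[
\tfrac12D_1\zeta\,d\bar c\wedge(d\zeta+is\zeta\,d\kappa)=i\zeta D_1^2 .
\]
So $D_1\equiv0$, which means that $d\zeta\wedge d\bar c=d\kappa\wedge d\bar c=0$, and $\Delta_s=1+s\dot D_0$. If $d\kappa=0$, then $\Delta_s\equiv1$, contrary to Lemma \ref{lem:jac}(iii). Thus $d\kappa\ne0$, and $dc=c'\,d\kappa$ for some $c'\in\C$. Since $d\zeta=dz-dc$, we get $\bar c'\,dz\wedge d\kappa=0$. Therefore $dc=0$ and $d\zeta=dz$.

The coefficient of $s^3w$ in $\Xi$ is now $-\kappa\zeta\dot D_0^2$. So $\dot D_0=0$ and $\Delta_s\equiv1$, and $d\kappa=k\,d|\zeta|^2$ for some real $k\ne0$. What remains of $\Xi$ is
\[
w\Bigl(Q\,dz+\frac{i\kappa s}2d|\zeta|^2\Bigr)\wedge\bigl(dz+isk\zeta\,d|\zeta|^2\bigr)=isw\Bigl(k\zeta Q-\frac\kappa2\Bigr)dz\wedge d|\zeta|^2 .
\]
Hence $Q=\kappa/(2k\zeta)$.

To find $k$ we use \eqref{eq:closed}. We have
\[
v^\flat=\kappa[\zeta,dz],\qquad B_0=\im(Q\,dz)=\frac{\kappa}{2k|\zeta|^2}[\zeta,dz],\qquad d|\zeta|^2\wedge[\zeta,dz]=2|\zeta|^2 .
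\]
So $d(v^\flat)=2k|\zeta|^2+2\kappa$ and $d\kappa\wedge B_0=\kappa$, and \eqref{eq:closed} gives $k|\zeta|^2=-\kappa$. Thus $Q=-\bar\zeta/2$, that is,
\[
F_0'/F_0=\bar c/2 .
\]
Since $dc=0$, the derivative of the meromorphic function $F_0'/F_0$ vanishes a.e.\ on the set considered. If this set has positive measure, then $F_0'/F_0$ is constant. So $c$ is a.e.\ constant on the set, and $F_0$ is a multiple of $e^{\bar cz/2}$.
\end{proof}

\begin{remark}
The second alternative does occur for families of geodesics that are not optimal. Take $f_0=\psi_\lambda$, and rotate each circle $|z|=r$ with angular velocity $\kappa=2/r^2$. All phases then advance by $s$, so the measure at time $s$ is the lift of $e^{is}\psi_\lambda$. Here $v^\flat+\kappa B_0=d\arg z$ is closed but not exact. This is why both Proposition \ref{prop:nocircle} and the proof below end with a global argument.
\end{remark}

\subsection{Exclusion of the rotating atom}

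\begin{proof}[Proof of Theorem \ref{thm:B}]
Take the smallest element of $\calT'$ as the reference time, and let $s_1>0$ be another element.

Suppose first that $v=0$ on a subset of $E$ of positive measure. By \eqref{eq:transportB}, $u_{s_1}=u_0$ a.e.\ on this subset, and hence everywhere. Then $f_{s_1}=f_0$ and $\mu_{s_1}=\mu_0$, so the geodesic is constant. This was excluded.

So almost every trajectory in $\Gamma'$ is nonconstant. Apply Proposition \ref{prop:local} with reference time $0$ and with reference time $s_1$. We obtain a trajectory $\gamma=(z_s,\sigma_s)\in\Gamma'$ with $\kappa\ne0$ and centre $c$, such that $f_0$ and $f_{s_1}$ are both multiples of $U_c\psi_\lambda$. After a left translation, $c=0$. Then $\mu_0$ and $\mu_{s_1}$ are invariant under all rotations $\mathsf r_\alpha$.

Average the optimal coupling of these measures given by $\Pi$ over the rotations. The result is again optimal, and its support contains all the pairs $(\mathsf r_\alpha\gamma_0,\mathsf r_\alpha\gamma_{s_1})$. Cyclical monotonicity for $n$ equally spaced angles gives
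\[
\dist^2(\gamma_0,\mathsf r_{\pm2\pi/n}\gamma_{s_1})\ge\dist^2(\gamma_0,\gamma_{s_1})\qquad\text{for all }n .
\]
So the derivative of $\alpha\mapsto\dist^2(\gamma_0,\mathsf r_\alpha\gamma_{s_1})/(2s_1)$ vanishes at $0$. But $\dot z_{s_1}=i\kappa z_{s_1}$, and by Proposition \ref{prop:geo}(ii) this derivative is
\[
p_{s_1}(iz_{s_1},0)=\kappa|z_{s_1}|^2-\tfrac12\kappa|z_{s_1}|^2\ne0 .
\]
This contradiction proves the theorem.
\end{proof}

\section{Transport without the phase}\label{sec:C}

If only the amplitude is transported, time-frequency shifts of a signal become geodesics. For the Gaussian window there are no others. Fix $q>0$, and call a probability density on $\C$ a \emph{$q$-spectrogram} if it equals $|u|^q$, where $u$ is the transform of $(f,\psi_\lambda)$ for some signal $f$.

\begin{theorem}\label{thm:C}
Let $(\rho_s)_{s\in I}$ be a geodesic of $\calP_2(\C)$ for the Euclidean distance. If $\rho_s$ is a $q$-spectrogram at nine interior times, then there are $f$ and $h\in\C$ such that $\rho_s$ is the $q$-spectrogram of $U_{sh}f$ for all $s\in I$.
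\end{theorem}
\begin{proof}
Take one of the nine times as $0$. The density $\rho_0$ has full support. The proof of Lemma \ref{lem:mather} applies with quadratic functions $g^\pm_\gamma$. It shows that $\rho_s=(T_s)_\#\rho_0$, where $T_s=\mathrm{id}+sv$ and $v$ is a Lipschitz gradient field on $\C$, and that $T_s$ is injective at interior times. Let $S=Dv$, $\Delta_s=\det(\mathrm{Id}+sS)$ and $\ell=\log\rho_0$.

At the nine times, $\log\rho_s\circ T_s=\ell-\log|\Delta_s|$ a.e. As in Lemma \ref{lem:Xi}, the coefficients of $\Delta_s$ are countably Lipschitz. Differentiating gives, at these times,
\[
(\nabla\log\rho_s)\circ T_s=N_s/\Delta_s^2,\qquad N_s:=\adj(\mathrm{Id}+sS)\,(\Delta_s\nabla\ell-\nabla\Delta_s).
\]
The vector $N_s$ is a polynomial of degree at most $3$ in $s$, so its coefficients are countably Lipschitz too. Away from its zeros, a $q$-spectrogram satisfies $\tr D^2\log\rho_s=-q$. A second differentiation therefore gives
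\begin{equation}\label{eq:poly}
\tr\bigl[(\Delta_sDN_s-2N_s\otimes\nabla\Delta_s)\adj(\mathrm{Id}+sS)\bigr]+q\Delta_s^4=0 .
\end{equation}
The first term has degree at most $6$ in $s$, and the second has degree at most $8$. Since there are nine roots, \eqref{eq:poly} holds for all $s$. Its leading coefficient shows that $\det S=0$ a.e.

We now use the developability theorem of Kirchheim and Pakzad \cite{Pakzad}. It states that if a Lipschitz field on a disc has a.e.\ symmetric and singular differential, then it is constant near each given point or on a chord through that point. Applying it to larger and larger discs, we see that each point where $v$ is not locally constant lies on a full line on which $v$ is constant. If two of these lines are not parallel, then every other one meets one of them. In that case $v$ takes a single value on all the lines, and $S=0$ a.e. Otherwise the lines have a common direction, which lies in $\ker S$ a.e.

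After a rotation, we therefore have $S=\operatorname{diag}(m,0)$, where $m$ depends only on the first coordinate. Then $\Delta_s=1+sm$, the first component $N_{s,1}$ is affine in $s$, and the second is $\Delta_s^2\partial_2\ell$. Equation \eqref{eq:poly} becomes
\[
\Delta_s\partial_1N_{s,1}-2N_{s,1}\partial_1\Delta_s+(\partial_2^2\ell+q)\Delta_s^4=0 .
\]
The coefficient of $s^4$ gives $\partial_2^2\ell=-q$, and hence $\partial_1^2\ell=0$, a.e.\ on $\{m\ne0\}$. If this set had positive measure, then by analyticity $\ell$ would be affine on almost every line parallel to the first axis. This is impossible, since $\rho_0$ is integrable. So $S=0$, the field $v$ is a constant $h$, and $\rho_s=\rho_0(\cdot-sh)$.
\end{proof}

\appendix
\section{Approximate differentials and exponential polynomials}\label{app}

A function on a measurable set $E\subset\R^2$ is \emph{countably Lipschitz} if, up to a null set, $E$ is a countable union of measurable sets on which the function is Lipschitz. This class is closed under composition with smooth maps. By Lipschitz extension and Rademacher's theorem, such a function has an approximate differential a.e., and the chain rule holds. Two such functions that agree on a measurable set have the same differential a.e.\ on it. The area and coarea formulas hold on each Lipschitz piece. In particular, a real function with a.e.\ nonzero differential maps absolutely continuous measures to absolutely continuous measures. See \cite[Chapters 3 and 6]{EG}.

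\begin{lemma}\label{lem:freeze}
Let $E\subset\C$ have positive measure, and let $v\colon E\to\C$ be countably Lipschitz with $dv=0$ a.e. Let $\Psi$ be real-analytic on $\C\times\C$, with $\Psi(z,v(z))=0$ a.e.\ on $E$. Then $\Psi(\cdot,h)\equiv0$ for some $h\in\C$.
\end{lemma}
\begin{proof}
Since $dv=0$, the chain rule shows that the two first derivatives of $\Psi$ with respect to its first argument also vanish at $(z,v(z))$ for a.e.\ $z\in E$. By induction, so do all higher derivatives in that argument. Choose a point $z_0$ where they all vanish, and take $h=v(z_0)$.
\end{proof}

The last lemma is the P\'olya-Szeg\H{o} bound \cite[Part Three, Problem 206.2]{PS}, after a rotation of the complex plane by $\pi/2$.

\begin{lemma}\label{lem:PS}
Let $\nu_1<\dots<\nu_l$ be real, and let $P_1,\dots,P_l$ be complex polynomials of degree at most $m$, not all zero. Then $\sum_jP_j(s)e^{i\nu_js}$ has at most
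\[
l(m+1)-1+\frac{\nu_l-\nu_1}{2\pi}
\]
zeros in a real interval of length one.
\end{lemma}

\end{document}
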